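\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\tr}{{\rm tr}}
\newcommand{\op}{{\rm op}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cW}{{\cal W}}
\newcommand{\PP}{{\mathbb P}}

\begin{document}
\title{Spurious Factors Created by Reduced-rank Screening in Multivariate Varying-Coefficient Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many phenotypes are regressed on a very large number of genetic markers, the markers are often screened first, and the rank of the regression is then chosen from the same data. Screening theory asks whether the relevant predictors survive. We ask whether the rank does. Suppose there are $q$ responses and $K$ spline basis functions, and $d$ of $p$ independent irrelevant predictors are retained. We show that reduced-rank independence screening with any rank $r\le K$, applied to pure noise or to a weak signal, adds exactly $K$ factors to the regression. Their squared strengths are asymptotically $2d\{\log(p/d)/r\}^{1/2}$ times the eigenvalues of an explicit random matrix. Five-fold cross-validation of the refitted model overestimates the rank by exactly $K$ if $d\sqrt{\log(p/d)}\gg q$, and is consistent if $d\sqrt{\log(p/d)}\ll q$. The cause is that the intercept is placed inside the rank constraint. When it is left out, no factor is created at any signal strength, and the rank is selected consistently without sample splitting. When a fixed fraction of the predictors is retained, we find the exact phase transition for each spurious factor.

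\vspace{0.5cm}
\noindent\textbf{Short title:} Rank after screening in VC models
\end{abstract}

\section{Introduction}

In their analysis of the Framingham Heart Study, Lian and Ma (2013) relate 15 phenotypes to 32164 SNPs whose effects may change with physical activity. They fit a marginal reduced-rank model to each SNP, keep the 250 with the largest fitted norms, and choose the rank and penalty of a joint model by five-fold cross-validation. The rank matters beyond prediction, since it is read as the number of factors through which the markers act on the phenotypes. The retained markers, however, were chosen by looking at the responses. Can some of the factors found in the second stage have been put there by the first?

The model in question is
$$E[Y_{il}\mid X_i,T_i]=f_0^{(l)}(T_i)+\sum_jf_j^{(l)}(T_i)X_{ij},\qquad l=1,\ldots,q,$$
with each function expanded in $K$ B-splines. The theory of marginal screening (Fan and Lv, 2008; Fan, Ma and Dai, 2014; Lian and Ma, 2013) guarantees that relevant covariates are kept, but does not describe the irrelevant ones that are kept with them. The theory of rank selection (Bunea, She and Wegkamp, 2011; Kargin, 2015) uses the fact that unit-variance noise projected on $m$ regressors has spectral norm about $\sqrt q+\sqrt m$. This requires regressors that are independent of the noise. For $d$ covariates selected from $p$, one can take a union bound over subsets, as in the literature on joint variable and rank selection (Bunea, She and Wegkamp, 2012; She, 2017). That adds a term of order $\sqrt{dL}$, where $L=\log(p/d)$, and cannot tell one screening rule from another.

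It is well known that screening biases later estimates of prediction error and noise variance (Ambroise and McLachlan, 2002; Fan, Guo and Hao, 2012), and Fan, Shao and Zhou (2018) give the distribution of the largest spurious correlation with one response. The closest spectral results that we know are those of Jin, Ke and Wang (2017), who bound the singular values of a noise matrix whose independent columns have been selected by their norms. Our mechanism also resembles the ``Einstein from noise'' effect (Balanov, Huleihel and Bendory, 2024), in which noise aligned to a template reproduces the template. Here the template is itself noise. To our knowledge, the singular values of a regression fit after screening have not been determined before.

We determine them for the rule of Lian and Ma and for a small modification of it. Their marginal fits all share one estimated intercept, and the rank constraint rewards a covariate whose noise lines up with it. We show that this produces $K$ factors of size $d^{1/2}L^{1/4}$. If the intercept is left unconstrained, or if full-rank screening is used, the term $\sqrt{dL}$ can be dropped altogether and the classical value $\sqrt q+\sqrt m$ is correct. The main difficulty is that $p$ may greatly exceed $n$, so the marginal fits are far from jointly independent. We handle this by showing that selection can change the log-likelihood by at most about $L$ per retained covariate, and that all of this is needed to make the scores large. Related uses of relative entropy appear in the conditional limit theorem of Csisz\'ar (1984) and in the selection bias bounds of Russo and Zou (2020).

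Section 2 describes the procedures and states the results for $L\to\infty$. Section 3 treats a fixed retention fraction, where a transition of the type found by Baik, Ben Arous and P\'ech\'e (2005) occurs. Section 4 discusses the scope of the results, and the proofs are in the Appendices.

\section{Screening and Rank Selection with Polynomial Splines}

\subsection{Setup and Screening Rules}

We write $\|\cdot\|$ and $\|\cdot\|_\op$ for the Frobenius and spectral norms, $\sigma_k$ for the $k$-th largest singular value, and $\tr_r$ for the sum of the $r$ largest eigenvalues of a symmetric matrix. A matrix is standard Gaussian if its entries are i.i.d.\ $N(0,1)$. A GOE matrix is a symmetric $K\times K$ matrix $W$ with density proportional to $\exp(-\|W\|^2/4)$.

Let $B(t)\in R^K$ be the spline basis, linearly transformed so that $E[B(T)B(T)^T]=I$. Let $Z_j$ be the $n\times K$ matrix with rows $X_{ij}B(T_i)^T$, where $X_{i0}=1$. There are $p$ irrelevant covariates and a further set $\cA$ of $s\ge0$ relevant ones, and the $n\times q$ response matrix is
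$$Y=M+E,\qquad M=Z_0\Gamma_0+\sum_{j\in\cA}Z_j\Gamma_j .$$
The nonrandom matrix $\Gamma$ obtained by stacking the $\Gamma_j$ has rank $r_0$. Let $P_0$ and $P_j$ be the projections on the column spaces of $Z_0$ and $(I-P_0)Z_j$.

Lian and Ma regress $Y$ on $(Z_0,Z_j)$, constrain the whole $2K\times q$ coefficient matrix to have rank at most $r$, and order the covariates by the squared norm of the fit. As in their proofs, we use the same $r$ for every $j$. By the Eckart--Young theorem the score is
\begin{equation}\label{joint}
\tr_r\{Y^T(P_0+P_j)Y\},
\end{equation}
and we call this \emph{joint screening}. If only the coefficient of $Z_j$ is constrained, the score is, up to a term free of $j$,
\begin{equation}\label{profile}
\tr_r(Y^TP_jY),
\end{equation}
and we call this \emph{profile screening}. Full-rank screening is (\ref{profile}) with $r=K$, or equivalently (\ref{joint}) with $r=2K$.

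Let $\hat Z$ consist of the blocks $Z_j$ for the intercept, for $\cA$, and for the $d$ irrelevant covariates with the highest scores, with ties broken at random. This is the result of keeping the best $d+s$ covariates whenever they include $\cA$. Thus we grant the sure screening property and study what else happens. The matrix $\hat Z$ has $m=(1+s+d)K$ columns. Let $\hat P$ be the projection on their span, and put
$$\alpha=d/p,\qquad L=\log(1/\alpha),\qquad \tau=2\sqrt{L/r},\qquad \mu_n=\sqrt q+\sqrt m .$$

\subsection{Rank Selection}

We consider two selectors. The first is the threshold rule of Bunea, She and Wegkamp (2011): for a fixed $a>0$,
$$\hat r_{\rm th}=\#\{k:\sigma_k(\hat PY)>(1+a)\mu_n\}.$$
The second, $\hat r_{\rm cv}$, minimizes the five-fold cross-validation error of rank-$k$ least squares regression of $Y$ on $\hat Z$. The folds are fixed in advance and have equal sizes, and $k$ ranges over $0,\ldots,\bar r$ for a fixed $\bar r>r_0+K$. Screening is done once, on the full sample.

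\subsection{Asymptotic Analysis}

The numbers $K,s,r,r_0$ are fixed as $n\to\infty$. We use the following conditions.
\begin{itemize}
\item[(c1)] The $T_i$ are i.i.d.\ with a positive density on $[0,1]$. The $X_{ij}$, $j\ne0$, are i.i.d.\ and independent of the $T_i$, with a fixed subGaussian law of mean zero and variance one.
\item[(c2)] $E$ is standard Gaussian and independent of the covariates and the $T_i$.
\item[(c3)] $L\to\infty$, $L=o(\min\{d,q\})$ and $dL^3=o(n)$.
\item[(c4)] $\Gamma_0=0$ and $L\|\Gamma\|\to0$.
\item[(c5)] Either $r_0=0$, or $n\sigma_{r_0}^2(\Gamma)/(q+dL)\to\infty$.
\end{itemize}
Under (c1) and (c2), a spurious factor cannot be blamed on correlation in the design or in the noise. Condition (c3) puts no upper bound on $q$. It allows, for instance, $q=n^{1/2}$, $d=n^{4/5}$ and $\log p=n^{1/20}$. Condition (c4) is used only for joint screening. It says that the intercept vanishes and that the signal in a single observation is weak. Condition (c5), used only for rank selection, makes the true factors visible in the whole sample. Both hold for pure noise.

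Let $Q_0=Z_0(Z_0^TZ_0)^{-1/2}$ and $W_0=(Q_0^TYY^TQ_0-qI)/\sqrt q$. Under (c1)--(c4), $W_0$ converges in law to a GOE matrix. For a symmetric $K\times K$ matrix $W$ define
\begin{equation}\label{omega}
\Omega_r(W)=\frac{\int yy^T\exp(-\|W-yy^T\|^2/4)\,dy}{\int\exp(-\|W-yy^T\|^2/4)\,dy},
\end{equation}
where $y$ ranges over $R^{K\times r}$. Let $\omega_1\ge\cdots\ge\omega_K$ be the eigenvalues of $\Omega_r(W_0)$. Since $\Omega_r$ is continuous and positive definite, they are bounded away from zero and infinity in probability.

\begin{thm}\label{t1} (The noise after screening) Assume (c1)--(c3) and $1\le r\le K$. For joint screening assume also (c4). On an extension of the probability space,
$$E=E^*+N+R,$$
where $E^*$ is standard Gaussian and independent of $\hat Z$, $\|R\|_\op=o_p(\sqrt d)$, and $N$ is as follows.
\begin{itemize}
\item[(i)] For profile screening, the rows of $N$ lie in the row space of $\Gamma$. In particular, $N=0$ if $\Gamma=0$.
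\item[(ii)] For joint screening, the columns of $N$ lie in the span of $\hat Z$ and its rows lie in the row space of $P_0Y$, with probability tending to one. Moreover,
$$\sigma_k^2(N)=d\tau\{\omega_k+o_p(1)\},\qquad k=1,\ldots,K.$$
\end{itemize}
\end{thm}

Thus joint screening adds a regression function of rank $K$, even when $r=1$. Each retained covariate is inflated in only $r$ response directions, but these differ between covariates and fill the row space of the fitted intercept.

\begin{thm}\label{t2} (Singular values for pure noise) Assume (c1)--(c3), $1\le r\le K$, $s=0$ and $\Gamma=0$. After profile screening,
$$\sigma_k(\hat PY)=\mu_n+o_p(\sqrt d)$$
for every fixed $k$. After joint screening this holds for every fixed $k>K$, while for $k\le K$, with $\theta_k=(d\tau\omega_k)^{1/2}$,
$$\sigma_k(\hat PY)=\tfrac12\left\{\theta_k+(\theta_k^2+4q)^{1/2}\right\}+o_p(\theta_k).$$
In particular, $\{\sigma_K(\hat PY)-\mu_n\}/\sqrt d\to\infty$ in probability.
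\end{thm}

\begin{thm}\label{t3} (The selected rank) Assume the conditions of Theorem \ref{t1} and (c5). With probability tending to one, $\hat r_{\rm th}$ and $\hat r_{\rm cv}$ both equal
\begin{itemize}
\item[(i)] $r_0$ after profile screening, and in particular after full-rank screening;
\item[(ii)] $r_0+K$ after joint screening, if $d\sqrt L/q\to\infty$;
\item[(iii)] $r_0$ after joint screening, if $d\sqrt L/q\to0$.
\end{itemize}
\end{thm}

Case (ii) applies whenever $d\ge q$.

\begin{rmk} The following informal calculation explains (\ref{omega}). The normalized Gram matrix of a joint marginal fit is $2K\times2K$, and $W_0$ is its upper left corner. A high score gives it $r$ eigenvalues near $\tau$. As $W_0$ stays bounded, the upper parts of the corresponding eigenvectors must have the form $y/\sqrt\tau$, and $W_0$ is approximately $yy^T$ plus a GOE matrix. Bayes' rule gives the density in (\ref{omega}). The off-diagonal block, which measures alignment with the intercept, is then of order $\sqrt\tau$.
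\end{rmk}

\section{Screening with a Fixed Retention Fraction}

Since $L^{1/4}$ grows slowly, one may wonder whether the effect requires extreme selection. It does not. Fix $\alpha_0\in(0,1)$ and $1\le r<2K$. Let $\xi$ be a standard Gaussian $K\times K$ matrix and $W_1$ an independent GOE matrix. For a nonrandom symmetric $W$ put
$$\Phi_W=\tr_r\begin{pmatrix}W&\xi^T\\ \xi&W_1\end{pmatrix},\qquad
\Sigma(W)=K^{-1}E[\xi^T\xi\mid\Phi_W>t_W],$$
where $P(\Phi_W>t_W)=\alpha_0$. Let $\ell_1\ge\cdots\ge\ell_K$ be the eigenvalues of $\Sigma(W_0)$.

\begin{thm}\label{t4} (Phase transition) For every $W$, the matrix $\Sigma(W)-I$ is positive definite. Assume (c1), (c2), $s=0$, $\Gamma=0$, $d\to\infty$, $d=o(n)$, $d/p\to\alpha_0$ and $q/m\to\kappa\in(0,\infty)$. After joint screening with $1\le r<2K$,
$$\sigma_k^2(\hat PY)/m=x_k+\frac{\kappa x_k}{x_k-1}+o_p(1),\qquad k\le K,$$
where $x_k$ is the maximum of $1+\sqrt\kappa$ and the larger root of $(x-1)(x-\ell_k)=\kappa(\ell_k-1)$. For fixed $k>K$, and for every fixed $k$ after profile screening, the limit is $(1+\sqrt\kappa)^2$.
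\end{thm}

The $k$-th spurious factor therefore separates from the noise edge exactly when
$$\ell_k>1+\frac{\sqrt\kappa}{1+\sqrt\kappa}.$$
Since every $\ell_k$ exceeds one, the limiting probability that all $K$ factors separate tends to one as $\kappa\downarrow0$. Among the ranks $r=1,\ldots,2K$ in (\ref{joint}), only $r=2K$, which imposes no constraint, is free of the effect.

\section{Conclusion and Discussion}

A screening rule can keep every relevant covariate and still change the apparent rank of the model. For joint screening the change equals the spline dimension, a tuning constant unrelated to the data. Profile screening keeps the rank constraint on the covariate effect, is no harder to compute, and removes the problem.

The results are asymptotic, and they assume independent covariates, Gaussian noise, and coefficient functions in a fixed spline space. We have not analyzed joint screening with a nonzero intercept or a strong signal, with $K<r<2K$ when $L\to\infty$, or with a rank cross-validated separately for each covariate. Our second stage is unpenalized, so there is no conflict with the theorems of Lian and Ma, which use a penalty large enough to remove the irrelevant covariates. In their data example $m$ exceeds $n$, and we draw no conclusion about it. It would be useful to know what happens when a group penalty is cross-validated together with the rank.

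\section*{Appendix A: Proof for Theorem \ref{t1}}

The positive constants $C$ and $c$ may change from line to line, and ``whp'' means with probability tending to one. We use three known facts.
\begin{itemize}
\item[(F1)] The singular values of a standard Gaussian $a\times b$ matrix, $a\le b$, are within $\sqrt a+x$ of $\sqrt b$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). If $a\to\infty$, then $\sigma_k=\sqrt a+\sqrt b+o_p(\sqrt a)$ for fixed $k$. The lower bound here follows from the Marchenko--Pastur law, or from Bai and Yin (1988) when $a/b\to0$.
\item[(F2)] If $G,G'$ are jointly Gaussian standard vectors whose cross-covariance has spectral norm at most $\rho$, then $P(G\in A,G'\in A')\le\{P(G\in A)P(G'\in A')\}^{1/(1+\rho)}$ (Nelson, 1973).
\item[(F3)] A random vector with relative entropy $h$ from the standard Gaussian law can be coupled to a standard Gaussian vector with mean squared distance at most $2h$ (Talagrand, 1996).
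\end{itemize}

\textbf{Notation.} Write $T$ and $X_j$ for the vectors of $n$ observations. Define $Q_j$ from $(I-P_0)Z_j$ in the way that $Q_0$ was defined from $Z_0$. Let $(V_\Gamma,V_\perp)$ be an orthogonal matrix whose first $r_0$ columns span the row space of $\Gamma$.

For profile screening, put $E_\bullet=EV_\perp$, and let $\cF$ be generated by $T$, $X_\cA$, $P_0E$ and $EV_\Gamma$. Given $\cF$, the matrix $a_j=Q_j^TYV_\Gamma$ is a function of $X_j$. For a $K\times(q-r_0)$ matrix $G$, write $G=S^{1/2}O$ with $OO^T=I$, and set
$$\bar S=(S-qI)/\sqrt q,\qquad \cW=\bar S+a_ja_j^T/\sqrt q .$$

For joint screening, put $E_\bullet=E$, and let $\cF$ be generated by $T$, $X_\cA$ and $P_0E$. Write $Q_0^TY=A^{1/2}V_0^T$ with $V_0^TV_0=I$, so that $A=qI+\sqrt qW_0$. Since $\|Q_0^TM\|=O_p(\|\Gamma\|)=o_p(1)$, the central limit theorem gives the GOE limit of $W_0$. For a $K\times q$ matrix $G$, write $G=\xi V_0^T+S^{1/2}O$ with $OO^T=I$ and $OV_0=0$. With $\bar S$ as before, set
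$$\cW=\begin{pmatrix}W_0&(A/q)^{1/2}\xi^T\\ \xi(A/q)^{1/2}&\bar S+\xi\xi^T/\sqrt q\end{pmatrix}.$$
Terms involving $\xi$ are to be omitted in the profile case.

In both cases let $\Phi(X_j,G)=\tr_r\cW$ and $G_j^\circ=Q_j^TE_\bullet$. After subtracting $rq$ and dividing by $\sqrt q$, the score of covariate $j$ is $\Phi(X_j,G_j^\circ)$ in the profile case. In the joint case it is $\Phi(X_j,G_j^\circ+Q_j^TM)$, and $\Phi$ does not depend on its first argument.

Let $\cG\in\cF$ be the event that the Gram matrix of $(Z_0,Z_\cA)/\sqrt n$ is within $1/2$ of $I$ in spectral norm and, in the joint case, that $\|W_0\|\le L^{1/4}$. It holds whp, and estimates given $\cF$ are uniform on $\cG$ unless stated otherwise. For irrelevant $j$ and any fixed matrix $H$, subGaussian concentration gives, conditionally on $\cF$,
\begin{equation}\label{sub}
P\{\sigma_K((I-P_0)Z_j)<\sqrt n/2\}\le Ce^{-cn},\qquad P(\|Z_j^TH\|>x\|H\|)\le2e^{-cx^2}.
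\end{equation}
As $\log p=o(n)$, all $Q_j$ are well defined whp. Whenever an orthonormalization is degenerate, we complete it arbitrarily, keeping it orthogonal to $Q_0$. This does not affect any limit.

Let $\gamma$ be the law of $(X_j,G)$ when $G$ is standard Gaussian and independent of $X_j$. Under $\gamma$ the variables $X_j,\xi,S,O$ are independent, $S$ is Wishart with $q-O(1)$ degrees of freedom, and $O$ is uniform. The value of $\Phi$ increases strictly along $\bar S+hI$. In the joint case this is because $\xi$ is almost surely invertible, so that no eigenvector of $\cW$ has zero lower half. Hence $\Phi$ has no atoms.

Let $\delta\to0$ be a deterministic sequence, slow enough for the requirements stated below. Given $\cF$, define $t$, $\Delta$, $z$ and a probability law $\nu$ by
$$\gamma(\Phi>t)=(1+\delta)\alpha,\qquad\Delta=(t-\Phi)_+,\qquad d\nu=z^{-1}e^{-\sqrt L\Delta/\delta}\,d\gamma .$$
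Then $z\ge\alpha$, and so $\nu\le e^L\gamma$.

List the retained irrelevant covariates in random order as $X_1,\ldots,X_d$, and put $\cD=(T,X_\cA,X_1,\ldots,X_d,E)$. Let $\PP_0$ be the law that $\cD$ would have if these covariates had been chosen in advance. Set $Q=(Q_1,\ldots,Q_d)$, $\Psi=(Q^TQ)^{1/2}$ and $\tilde Q=Q\Psi^{-1}$. Let $G_1,\ldots,G_d$ be the successive blocks of $K$ rows of $\tilde G=\tilde Q^TE_\bullet$. The $G_j^\circ$ are then the blocks of $\Psi\tilde G$. Under $\PP_0$ and given $\cF$, the pairs $(X_j,G_j)$ are i.i.d.\ with law $\gamma$.

\begin{lem}\label{l1}
If $\delta\sqrt d\to\infty$, there is an event $\cE_0$ holding whp such that
$$P(\cE_0,\ \cD\in\cdot)\le\{(1-\delta)\alpha\}^{-d}\,\PP_0(\cdot).$$
In particular, events of $\PP_0$-probability $O(e^{-3dL})$ have probability tending to zero.
\end{lem}
\textbf{Proof of Lemma \ref{l1}.} Given $(T,X_\cA,E)$, the $p$ irrelevant covariates are i.i.d. The conditional upper tail probabilities of their scores, randomized at ties, are i.i.d.\ uniform, and the $d$ smallest are retained. Given also that the next smallest equals $u$, the retained covariates are i.i.d., each with density at most $1/u$ relative to its original law. This order statistic has mean $(d+1)/(p+1)\ge\alpha$ and variance at most $(d+1)/p^2$. Take $\cE_0$ to be the event that it exceeds $(1-\delta)\alpha$. \hfill$\Box$

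\begin{lem}\label{l2}
Let $\epsilon=\sqrt{dL/n}$. Whp, $\|\hat Z^T\hat Z/n-I\|_\op\le C\epsilon$, the analogous bound holds within each fold, and
$$\sum_{j\le d}|\Phi(X_j,G_j)-\Phi(X_j,G_j^\circ)|\le C\epsilon d\sqrt L .$$
\end{lem}
\textbf{Proof of Lemma \ref{l2}.} By Lemma \ref{l1}, we may work under $\PP_0$ on $\cG$ and discard events of probability $O(e^{-3dL})$. The rows of $\hat Z$ are then independent, isotropic and uniformly subGaussian. Their sample second moment matrix is within $C\sqrt{(m+x)/n}$ of $I$ with probability at least $1-2e^{-x}$, for $m+x\le n$ (Vershynin, 2012, Theorem 5.39). This proves the first two claims. Schur complements and diagonal blocks inherit eigenvalue bounds, so we also have
\begin{equation}\label{orth}
\|\Psi-I\|_\op\le C\epsilon,\qquad \|Q^TZ_\cA\|_\op\le C\epsilon\sqrt n .
\end{equation}

Condition on such a design. Using a $1/4$-net of the unit sphere in $R^K$,
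$$\sum_j\|G_j^\circ G_j^{\circ T}-G_jG_j^T\|_\op\le2\max_D\tr\{\tilde G^T(\Psi D\Psi-D)\tilde G\},$$
where $D=\diag(\pm v_jv_j^T)$ ranges over at most $(2\cdot9^K)^d$ matrices. The diagonal blocks of $\Psi^2$ equal $I$, so $\Psi D\Psi-D$ has trace zero. Its spectral norm is at most $C\epsilon$. By Bernstein's inequality, each quadratic form is at most $C\epsilon(\sqrt{qdx}+x)$ with probability at least $1-e^{-x}$. Taking $x=4dL$ bounds the maximum by $C\epsilon d\sqrt{qL}$.

In the joint case, $\|\tilde GV_0\|^2$ is $\chi^2_{dK^2}$, and so is at most $CdL$ outside a discarded event. Therefore $\sum_j\|(G_j^\circ-G_j)V_0\|\le C\epsilon d\sqrt L$. These two bounds control all blocks of the change in $\cW$, and $\tr_r$ is $r$-Lipschitz in spectral norm. \hfill$\Box$

\medskip
In the joint case, let $w_1\ge\cdots\ge w_{2K}$ be the eigenvalues of $\cW$, and put
$$\cB_\eta=\left\{\max\nolimits_i|w_i-\tau1(i\le r)|\le\eta\tau\right\}.$$

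\begin{lem}\label{l3}
(a) In the joint case, $t=\{1+o(1)\}r\tau$, and for each $\eta>0$ there is $c>0$ with $\nu(\cB_\eta^c)\le e^{-cL}$ for large $n$. (b) In both cases, $z=\{1+o(1)\}\alpha$.
\end{lem}
\textbf{Proof of Lemma \ref{l3}.} (a) Take any sequence of values of $W_0$ allowed by $\cG$. Since $L\to\infty$ and $L=o(q)$, the moderate deviation theorem for i.i.d.\ sums (Dembo and Zeitouni, 1998, Theorem 3.7.1) shows that $\bar S/\sqrt L$ satisfies a large deviation principle with speed $L$ and rate $\|x\|^2/4$. The independent matrix $\xi/\sqrt L$ has rate $\|x\|^2/2$. Also $W_0/\sqrt L\to0$, $A/q\to I$ and $L/q\to0$. It follows that $\cW/\sqrt L$ satisfies the principle with rate $\|x\|^2/4$ on symmetric matrices with zero upper left block. If $x$ has ordered eigenvalues $x_i$, then
$$\frac{\|x\|^2}4=\frac{\tr_rx}{\sqrt r}-1+\frac14\sum_i\left\{x_i-\frac2{\sqrt r}1(i\le r)\right\}^2 .$$
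By the Cauchy--Schwarz inequality, the least rate on $\{\tr_rx\ge u\}$, $u>0$, is $u^2/(4r)$. It is attained at a multiple of a rank-$r$ projection in the lower block, which exists because $r\le K$. Thus $t/\sqrt L\to2\sqrt r$.

Put $\eta'=\eta^2/(2\sqrt r)$. By the display, the event $\cB_\eta^c\cap\{\Phi\ge(2\sqrt r-\eta')\sqrt L\}$ has rate at least $1+\eta^2/(2r)$, so its $\nu$-probability is at most $e^{-cL}$. If instead $\Phi<(2\sqrt r-\eta')\sqrt L$, then $\Delta\ge\eta'\sqrt L/2$ and $d\nu/d\gamma\le\exp\{L-\eta'L/(2\delta)\}$. This proves (a).

(b) Outside an event of $\gamma$-probability $e^{-3L}$, we have $\|\xi\|+\|\bar S\|\le C\sqrt L$. Suppose in addition that $\Phi\ge t-\sqrt L$. We claim that adding $hI$ to $\bar S$, $h\ge0$, raises $\Phi$ by at least $ch$. In the profile case the increase is $rh$. In the joint case let $(u_1,u_2)$ be the two halves of a leading unit eigenvector. By (a),
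$$\sqrt L/(2r)\le w_1\le\|W_0\|+3\|\cW\|_\op\|u_2\| ,$$
so $\|u_2\|\ge c$. Ky Fan's maximum principle gives an increase of at least $h\|u_2\|^2$, which proves the claim.

The density of $\bar S$ is proportional to $\det(I+\bar S/\sqrt q)^{q/2-O(1)}\exp(-\sqrt q\,\tr\bar S/2)$. Its logarithm has gradient $O(\sqrt L)$ where $\|\bar S\|=O(\sqrt L)$. Shifting $\bar S$ by $(x/c)I$ therefore gives
$$\gamma(\Phi\ge t-x)\le(1+\delta)\alpha e^{C\sqrt Lx}+e^{-3L}$$
for $0\le x\le\sqrt L$. For larger $x$ this is trivial once $C\ge1$. Integrating against the exponential density with rate $\sqrt L/\delta$ yields $z\le(1+\delta)\alpha/(1-C\delta)+e^{-3L}$. \hfill$\Box$

\medskip
Let $\PP_1$ have density $\prod_{j\le d}(d\nu/d\gamma)(X_j,G_j)$ relative to $\PP_0$ on $\cG$, and density one elsewhere. Under $\PP_1$, given $\cF$ and on $\cG$, the pairs $(X_j,G_j)$ are i.i.d.\ with law $\nu$.

\begin{lem}\label{l4}
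There is an event $\cE\subset\cG$ holding whp such that $P(\cE,\ \cD\in\cdot)\le e^{o(d)}\PP_1(\cdot)$. In particular, events whose $\PP_1$-probability on $\cG$ is $O(e^{-cd})$ have probability tending to zero.
\end{lem}
\textbf{Proof of Lemma \ref{l4}.} We first show that enough covariates reach the level $t$. Condition on $\cF$, and in this paragraph let $j$ run over all $p$ irrelevant covariates. Let $I_j$ indicate that $\Phi(X_j,G_j^\circ)>t$ and, in the joint case, also that $\|Q_j^TM\|\le\sqrt L\|\Gamma\|$. This second event is independent of the first, and its probability tends to one by (\ref{sub}). So $EI_j=\{1+o(1)\}(1+\delta)\alpha$. For $j\ne j'$, (\ref{sub}) also gives $\|Q_j^TQ_{j'}\|_\op\le\rho=C\sqrt{L/n}$ outside an event of probability $e^{-3L}$. Apply (F2) given $(X_j,X_{j'})$, and then Jensen's inequality:
$$E[I_jI_{j'}]\le\{(1+\delta)\alpha\}^{2/(1+\rho)}+e^{-3L}=\{1+o(1)\}(1+\delta)^2\alpha^2 ,$$
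because $\rho L\to0$. The $o(1)$ terms have bounds free of $\delta$. If $\delta\to0$ slowly enough, Chebyshev's inequality gives $\sum_jI_j\ge d$ whp.

In the profile case, every retained covariate then has $\Delta(X_j,G_j^\circ)=0$. In the joint case, $(rq+\sqrt q\Phi)^{1/2}$ is $1$-Lipschitz in $G$ and $t=o(\sqrt q)$, so $\Delta$ is $C$-Lipschitz in $G$. At least $d$ normalized scores are thus no smaller than $t-C\sqrt L\|\Gamma\|$, and the same is true of every retained score. By (\ref{orth}),
$$\sum_{j\le d}\Delta(X_j,G_j^\circ)\le Cd\sqrt L\|\Gamma\|+C\sqrt d\,\|Q^TM\|\le Cd\sqrt L\|\Gamma\| .$$
Now use Lemma \ref{l2}, $\epsilon L\to0$ and, in the joint case, $L\|\Gamma\|\to0$. In both cases we get, whp,
$$\sqrt L\sum_{j\le d}\Delta(X_j,G_j)\le\eta_nd$$
for a deterministic $\eta_n\to0$ free of $\delta$. Require $\eta_n/\delta\to0$, and let $\cE$ be the intersection of this event with $\cE_0\cap\cG$. On $\cE$ we have $d\PP_0/d\PP_1\le z^de^{\eta_nd/\delta}$. Lemmas \ref{l1} and \ref{l3}(b) complete the proof. \hfill$\Box$

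\begin{lem}\label{l5}
In the joint case, fix $b<\infty$. Uniformly over almost all $W_0$ with $\|W_0\|\le b$,
$$E_\nu[\xi^T\xi/\tau]=\Omega_r(W_0)+o(1),\qquad E_\nu\exp(\|\xi\|^2/\tau)=O(1).$$
\end{lem}
\textbf{Proof of Lemma \ref{l5}.} Under $\gamma$, the matrix $qI+\sqrt q\cW$ is a $2K\times2K$ Wishart matrix with $q$ degrees of freedom, conditioned on its upper left block. We first describe the unconditioned matrix. Its normalized eigenvalues have density proportional to $\prod_i\phi(w_i)\prod_{i<i'}(w_i-w_{i'})$, where
$$\phi(w)=(1+w/\sqrt q)_+^{(q-2K-1)/2}e^{-\sqrt qw/2}.$$
As $\tau=o(\sqrt q)$, we have $\log\phi(w)=-\{1+o(1)\}w^2/4+o(1)$ uniformly for $|w|\le\tau$.

Write $\cW=U\Lambda U^T+U_\perp JU_\perp^T$. Here $\Lambda=\diag(w_1,\ldots,w_r)$, the columns of $U$ are the leading eigenvectors with random signs, and $U_\perp$ is an orthonormal complement chosen as a function of $U$. By orthogonal invariance, $U$ is uniform and independent of $(\Lambda,J)$. Given $\Lambda$ with $w_r>0$, the symmetric matrix $J$ has Lebesgue density proportional to
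$$g(J)=\det\phi(J)\prod_{i\le r}\det(I-J/w_i)$$
on the set where its eigenvalues are below $w_r$. Let $U_1$ and $U_2$ be the upper and lower halves of $U$. Since $r\le K$, the density of $U_1$ is proportional to $(\det D)^{K-r-1}$, where $D=(I-U_1U_1^T)^{1/2}$ (Eaton, 1989, Chapter 7). Choose $U_\perp$ with upper half $(D,0)$, and put $y=U_1\Lambda^{1/2}$. If $J_{11}$ is the upper left $K\times K$ block of $J$, then
$$W_0=yy^T+DJ_{11}D .$$
The map $J_{11}\mapsto W_0$ has Jacobian $(\det D)^{K+1}$. Given $W_0$, $\Lambda$ and $\cB_{1/4}$, the density of $(y,J_{12},J_{22})$ is therefore proportional to
\begin{equation}\label{dens}
(\det D)^{-r-2}g(J)\,1(\|J\|_\op\le\tau/4),\qquad J_{11}=D^{-1}(W_0-yy^T)D^{-1}.
\end{equation}
The same holds under $\nu$, because $d\nu/d\gamma$ depends only on $\Lambda$ once $W_0$ is given.

On the support of (\ref{dens}), $\|U_1\|_\op^2\le(b+\tau/4)/(3\tau/4)\le1/2$ for large $n$. Hence $\|J_{11}\|$ lies between $\|W_0-yy^T\|$ and twice that value, and (\ref{dens}) is at most
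$$C\exp\{-(\|W_0-yy^T\|^2+\|J_{12}\|^2+\|J_{22}\|^2)/5\}.$$
For fixed $(y,J_{12},J_{22})$, it converges to
$$\exp\{-(\|W_0-yy^T\|^2+2\|J_{12}\|^2+\|J_{22}\|^2)/4\},$$
uniformly in $W_0$ and $\Lambda$. By dominated convergence, the law of $y$ approaches the law in (\ref{omega}), and $E_\nu[\exp\{u(\|y\|^2+\|J\|)\};\cB_{1/4}]=O(1)$ for each fixed $u$.

The off-diagonal block of $\cW$ satisfies
$$(A/q)^{1/2}\xi^T=y\Lambda^{1/2}U_2^T+O(\|J\|),\qquad U_2^TU_2=I-U_1^TU_1 .$$
By Lemma \ref{l3}(a), $\Lambda/\tau\to I$, and so $\xi^T\xi/\tau-yy^T\to0$, both in $\nu$-probability. Also $\|\xi\|^2/\tau\le C(\|y\|^2+\|J\|)$ on $\cB_{1/4}$, which bounds the exponential moment on that event. By Jensen's inequality,
$$E_\nu e^{2\|\xi\|^2/\tau}\le(e^LE_\gamma e^{\|\xi\|^2/4})^{8/\tau}=e^{o(L)}.$$
The Cauchy--Schwarz inequality and Lemma \ref{l3}(a) now show that $\cB_{1/4}^c$ contributes $o(1)$. This proves the second claim, and the first follows by uniform integrability. \hfill$\Box$

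\medskip
\textbf{Proof of Theorem \ref{t1}.} Let $(\xi_j,S_j,O_j)$ be the components of $G_j$. Draw pairs $(\xi_j',S_j')$ from their law under $\gamma$, independently of each other and of the data. Put
$$G_j'=\xi_j'V_0^T+S_j'^{1/2}O_j,\qquad E'=E_\bullet+\tilde Q(\tilde G'-\tilde G),$$
where $\tilde G'$ stacks the $G_j'$. The density $d\nu/d\gamma$ does not involve $O$. Under $\PP_1$, the $G_j'$ are therefore independent standard Gaussian matrices given $\cF$, the design $(T,X_\cA,X_1,\ldots,X_d)$, and the part of $E_\bullet$ orthogonal to $\tilde Q$. The latter part keeps its Gaussian law given the design. Indeed, in the profile case the change of measure does not involve it, and in the joint case the change integrates to one over the $G_j$ alone. Thus, under $\PP_1$, $E'$ is standard Gaussian and independent of the design.

Return to the true law, conditioned on $\cE$. By Lemma \ref{l4} and the chain rule, the relative entropy of the law of $E'$ given the design, from the standard Gaussian law, has mean $o(d)$. Apply (F3) conditionally on $\cE$ and the design, and use a fresh Gaussian matrix on $\cE^c$. This gives a standard Gaussian $E_\bullet^*$, independent of the design, with
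\begin{equation}\label{couple}
\|E'-E_\bullet^*\|=o_p(\sqrt d).
\end{equation}

Let $\Xi,\Xi',{\cal O}$ stack the $\xi_j,\xi_j',O_j$. Put $D_j=S_j^{1/2}-\sqrt qI$, and define $D_j'$ likewise. Then
\begin{equation}\label{split}
E_\bullet-E'=\tilde Q(\Xi-\Xi')V_0^T+\tilde Q\,\diag(D_j-D_j'){\cal O}.
\end{equation}
By (F1) and $\nu\le e^L\gamma$, the variables $h_j=\|D_j\|^21(\|D_j\|>C\sqrt L)$ satisfy $E_\nu e^{ch_j}=1+o(1)$ for large $C$ and small $c$. Markov's inequality and Lemma \ref{l4} give $\sum_jh_j=o_p(d)$. Separating the large blocks from the others, we obtain
$$\|\diag(D_j){\cal O}\|_\op\le C\sqrt L\|{\cal O}\|_\op+o_p(\sqrt d),$$
and the same holds for $D_j'$. By (\ref{couple}) and (F1),
$$\|\sqrt q\,{\cal O}+\diag(D_j'){\cal O}\|_\op\le\|\tilde Q^TE'\|_\op=O_p(\sqrt q+\sqrt d).$$
Hence $\|{\cal O}\|_\op=O_p(1+\sqrt{d/q})$. As $L=o(\min\{d,q\})$, the last term in (\ref{split}) has spectral norm $o_p(\sqrt d)$.

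For (i), take a fresh standard Gaussian $n\times r_0$ matrix $E^\dagger$, and set
$$E^*=E_\bullet^*V_\perp^T+E^\dagger V_\Gamma^T,\qquad N=(EV_\Gamma-E^\dagger)V_\Gamma^T .$$
For (ii), set $E^*=E_\bullet^*$ and $N=\tilde Q(\Xi-\Xi')V_0^T$. Fix $b$ and $\eta>0$, and note that $W_0$ has a density. By Lemma \ref{l5} and Bernstein's inequality, the event
$$\|W_0\|\le b,\qquad\|\Xi^T\Xi/(d\tau)-\Omega_r(W_0)\|>\eta$$
has $\PP_1$-probability $O(e^{-cd})$ on $\cG$. Lemma \ref{l4} and the tightness of $W_0$ give $\Xi^T\Xi/(d\tau)=\Omega_r(W_0)+o_p(1)$. Finally, $\|\Xi'\|^2=O_p(d)=o_p(d\tau)$. \hfill$\Box$

\section*{Appendix B: Proof for Theorems \ref{t2} and \ref{t3}}

\textbf{Proof of Theorem \ref{t2}.} The nonzero singular values of $\hat PE^*$ are those of a standard Gaussian $m\times q$ matrix. Since $N$ is zero in the profile case and has rank at most $K$ in the joint case, (F1) and Weyl's inequalities prove the claims $\sigma_k=\mu_n+o_p(\sqrt d)$.

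For $k\le K$ in the joint case, use the basis $(Q_0,\tilde Q)$ on the left, and $V_0$ with a complement on the right. The preceding proof shows that, up to an error of spectral norm $o_p(\sqrt d)$, $\hat PY$ is represented by
\begin{equation}\label{block}
\begin{pmatrix}\sqrt qI&0\\ \Xi&H\end{pmatrix},
\end{equation}
where $H$ represents $\diag(S_j'^{1/2}){\cal O}$. Under $\PP_1$, $H$ is a standard Gaussian $dK\times(q-K)$ matrix independent of $(W_0,\Xi)$. By Lemma \ref{l4}, the bound in (F1) with $x=\sqrt d$ holds for $H$ whp under the true law.

If $dK\le q-K$, then $H$ is within $C\sqrt d$ of $\sqrt q$ times a matrix with orthonormal rows. After this replacement, a singular value decomposition of $\Xi$ splits (\ref{block}) into scalar blocks $\sqrt q$ and $K$ blocks
$$\begin{pmatrix}\sqrt q&0\\ \theta&\sqrt q\end{pmatrix},\qquad\theta=\sigma_k(\Xi),$$
whose singular values are $\{(\theta^2+4q)^{1/2}\pm\theta\}/2$. If $dK>q-K$, then $\sqrt q$ and $\|H\|_\op$ are $O_p(\sqrt d)$. In this case the $k$-th singular value and $\{(\theta^2+4q)^{1/2}+\theta\}/2$ are both $\theta+O_p(\sqrt d)$. The result follows because $\sigma_k(\Xi)/\theta_k\to1$ and $\sqrt d/\theta_k\to0$ in probability. \hfill$\Box$

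\medskip
\textbf{Proof of Theorem \ref{t3}.} Let $r^*$ be the asserted rank. Put $\Theta=M+N$ in cases (i) and (ii). Put $\Theta=M$ in case (iii), where $\|N\|_\op=o_p(\mu_n)$. In each case
$$\|Y-\Theta-E^*\|_\op=o_p(\mu_n),$$
and the rows of $\Theta$ lie in a space of dimension $r^*$. Let $\Theta_0=M$ in case (i), and $\Theta_0=\Theta$ otherwise. The columns of $\Theta_0$ lie in the span of $\hat Z$. If $r^*=0$, then $\Theta=0$, and the statements involving $\sigma_*$ below are not needed.

We claim that $\sigma_*=\sigma_{r^*}(\Theta_0)$ satisfies $\sigma_*/\mu_n\to\infty$ in probability. In cases (i) and (iii) this follows from (c5). In case (ii), the column spaces of $M$ and $N$ are asymptotically orthogonal by (\ref{orth}). So are their row spaces, since
$$\|V_0^TV_\Gamma\|=\|A^{-1/2}Q_0^TYV_\Gamma\|=O_p(q^{-1/2}).$$
Thus $\sigma_*$ is at least $1-o_p(1)$ times the smallest nonzero singular value of $M$ or $N$. The claim follows from (c5) and $d\tau/(q+d)\to\infty$.

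In case (i), consider the projection of $N$ on the span of $\hat Z$, in the full sample or in any training or test sample. Its norm is $O_p(\sqrt{dL})=o_p(\sigma_*)$, by a $\chi^2_{mr_0}$ tail bound under $\PP_0$ and Lemma \ref{l1}. In all cases, Weyl's inequalities now give $\sigma_{r^*}(\hat PY)/\mu_n\to\infty$ and $\sigma_{r^*+1}(\hat PY)\le\{1+o_p(1)\}\mu_n$. This proves the result for $\hat r_{\rm th}$.

For cross-validation, fix a fold, and let subscripts $(1)$ and $(2)$ denote the training and test rows. For $i=1,2$ put
$$C_i=\hat Z_{(i)}^T\hat Z_{(i)},\qquad F_i=C_i^{-1/2}\hat Z_{(i)}^TY_{(i)}=\Theta_i+E_i,$$
where $\Theta_i$ is the contribution of $\Theta$. Up to errors of spectral norm $o_p(\mu_n)$, the matrices $E_1$ and $E_2$ are independent and standard Gaussian. By Lemma \ref{l2}, $D=C_2^{1/2}C_1^{-1/2}$ satisfies $\|D-I/2\|_\op=o_p(1)$. The preceding bounds give $\sigma_{r^*}(\Theta_1)\ge\sigma_*/2$ whp. They also give $\Theta_2=D\Theta_1+\zeta$, where $\|\zeta\|_\op=o_p(\sigma_*)$ and the rows of $\zeta$ lie in the row space of $\Theta_1$.

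Let $[F_1]_k$ be the rank-$k$ truncation of $F_1$. The rank-$k$ training estimate is $C_1^{-1/2}[F_1]_k$, and its test error is $\|D[F_1]_k-F_2\|^2$ plus a term free of $k$. Let $(\sigma,u,v)$ be the $k$-th singular triple of $F_1$. Since $[F_1]_{k-1}v=0$, passing from rank $k-1$ to rank $k$ changes the test error by exactly
\begin{equation}\label{inc}
\sigma^2\|Du\|^2-2\sigma(Du)^TF_2v .
\end{equation}

If $k\le r^*$, then $F_2v=\sigma Du-DE_1v+\zeta v+E_2v=\sigma Du+o_p(\sigma)$. So (\ref{inc}) equals $-\sigma^2\{1/4+o_p(1)\}$.

If $r^*<k\le\bar r$, then $\sigma=\{1+o_p(1)\}\mu_n$ by (F1) and Weyl's inequalities. Both $\|\Theta_1v\|$ and $\|\Theta_1^Tu\|$ are $O_p(\mu_n)$. Writing $\Theta_1^+$ for the pseudoinverse, we get
$$u^T\Theta_1v=(u^T\Theta_1)\Theta_1^+(\Theta_1v)=o_p(\mu_n),\qquad\|\zeta v\|=\|\zeta\Theta_1^+\Theta_1v\|=o_p(\mu_n).$$
Hence $u^TE_1v=\{1+o_p(1)\}\mu_n$. Applying (F1) to $E_1+E_2/4$ gives
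$$u^TE_2v\le4\{\|E_1+E_2/4\|_\op-u^TE_1v\}\le\{\sqrt{17}-4+o_p(1)\}\mu_n .$$
As $\sqrt{17}-4<1/8$, the quantity (\ref{inc}) equals
$$\sigma^2/4-\sigma u^TE_2v+o_p(\mu_n^2)\ge\{1/8+o_p(1)\}\mu_n^2 .$$
Whp, in every fold, the test error thus decreases strictly up to $r^*$ and increases strictly from $r^*$ to $\bar r$. \hfill$\Box$

\section*{Appendix C: Proof for Theorem \ref{t4}}

We first show that $\Sigma(W)-I$ is positive definite. Given $W_1$, the set $\{\xi:\Phi_W\le t_W\}$ is convex. It is symmetric, as conjugation by $\diag(I,-I)$ shows. It is also bounded: the off-diagonal part of the matrix has eigenvalues $\pm\sigma_i(\xi)$, and the $r$ largest of these sum to at least $\sigma_1(\xi)$ when $r<2K$. Let $g$ be a linear functional of $\xi$ with unit variance. Marginals of log-concave functions are log-concave, so $h(x)=P(\Phi_W\le t_W\mid g=x,W_1)$ is even, nonincreasing in $|x|$ and compactly supported. Hence
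$$E[(g^2-1)h(g)\mid W_1]=E[(g^2-1)\{h(g)-h(1)\}\mid W_1]\le0,$$
with strict inequality unless $h=0$ almost everywhere. Since $\alpha_0<1$, we obtain $E[g^2\mid\Phi_W>t_W]>1$. Summing over the $K$ coordinates of $\xi v$, for a unit vector $v$, proves the claim.

Next we adapt Appendix A. Keep $\alpha=d/p$, but let $L$ now be any sequence tending to infinity slowly enough for (c3) to hold. Then $\alpha\ge e^{-L}$ eventually, and Lemmas \ref{l1} and \ref{l2} are unchanged. Along any sequence $W_0\to W$, the law of $(\xi,\Phi)$ under $\gamma$ converges to that of $(\xi,\Phi_W)$. The variable $\Phi_W$ has no atoms, and its support is an interval. So $t\to t_W$ and $z/\alpha\to1$. Since $\nu\le\gamma/\alpha$, we also have $E_\nu\xi^T\xi\to K\Sigma(W)$ and $E_\nu e^{\|\xi\|^2/4}=O(1)$. As $W_0$ is tight, we can shrink $\cG$ so that $z/\alpha\to1$ uniformly on it. These facts replace Lemmas \ref{l3} and \ref{l5}. In the profile case, the limit of $\Phi$ is $\tr_rW_1$ and the same argument applies.

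Because $M=0$, the proof of Lemma \ref{l4} needs no other part of Lemma \ref{l3}. The coupling (\ref{couple}) and the bound on the last term of (\ref{split}) then follow as before. They give the stated limit $(1+\sqrt\kappa)^2$, as in Theorem \ref{t2}. For joint screening they also give the representation (\ref{block}). Bernstein's inequality and Lemma \ref{l4} show that now $\Xi^T\Xi/m=\Sigma(W_0)+o_p(1)$.

It remains to find the leading singular values of (\ref{block}). We use the finite-rank perturbation method of Benaych-Georges and Nadakuditi (2012). Suppose first that $H$ is standard Gaussian and that $\Xi$ is nonrandom, with $\Xi^T\Xi/m\to\Sigma$, where $\Sigma$ has eigenvalues $\ell_k>1$. For $\lambda>\|H\|_\op^2$, a Schur complement argument shows that the number of squared singular values of (\ref{block}) above $\lambda$ equals the number of eigenvalues above one of
\begin{equation}\label{bs}
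(q/\lambda)I+\Xi^T(\lambda I-HH^T)^{-1}\Xi .
\end{equation}
Take $\lambda=m\psi(x)$, where $\psi(x)=x+\kappa x/(x-1)$ and $x>1+\sqrt\kappa$. On this range $\psi$ increases from $(1+\sqrt\kappa)^2$ to infinity. The Marchenko--Pastur equation gives $\tr(\lambda I-HH^T)^{-1}\to1/x$. By orthogonal invariance of $H$, (\ref{bs}) converges in probability to $\{\kappa/\psi(x)\}I+\Sigma/x$. Direct algebra shows that
$$\kappa/\psi(x)+\ell_k/x>1\quad\Longleftrightarrow\quad(x-1)(x-\ell_k)<\kappa(\ell_k-1).$$
Together with the lower bound $\sigma_k(H)$ from interlacing, this shows that the $k$-th squared singular value of (\ref{block}), divided by $m$, tends to $\psi(x_k)$.

Under $\PP_1$ and given $\Xi$, each singular value of (\ref{block}) is a $1$-Lipschitz function of the Gaussian matrix $H$. It differs from its conditional median by more than $\eta\sqrt d$ with probability at most $2e^{-\eta^2d/2}$. By Lemma \ref{l4}, the difference is $o_p(\sqrt d)$ under the true law. The preceding paragraph identifies the median, which completes the proof. \hfill$\Box$

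\section*{References}
{\small
\begin{description}
\item Ambroise, C. and McLachlan, G. J. (2002). Selection bias in gene extraction on the basis of microarray gene-expression data. \emph{Proc. Natl. Acad. Sci. USA} 99.
\item Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. \emph{Ann. Probab.} 16.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.
\item Balanov, A., Huleihel, W. and Bendory, T. (2024). Einstein from noise: statistical analysis. arXiv preprint.
\item Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111.
\item Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39.
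\item Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \emph{Ann. Statist.} 40.
\item Csisz\'ar, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. \emph{Ann. Probab.} 12.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Eaton, M. L. (1989). \emph{Group Invariance Applications in Statistics}. Institute of Mathematical Statistics.
\item Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. \emph{J. R. Stat. Soc. B} 74.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.
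\item Fan, J., Ma, Y. and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high dimensional varying coefficient models. \emph{J. Amer. Statist. Assoc.} 109.
\item Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. \emph{Ann. Statist.} 46.
\item Jin, J., Ke, Z. T. and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. \emph{Ann. Statist.} 45.
\item Kargin, V. (2015). On estimation in the reduced-rank regression with a large number of responses and predictors. \emph{J. Multivariate Anal.} 140.
\item Lian, H. and Ma, S. (2013). Reduced-rank regression in sparse multivariate varying-coefficient models with high-dimensional covariates. arXiv:1309.6058.
\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.
\item Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66.
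\item She, Y. (2017). Selective factor extraction in high dimensions. \emph{Biometrika} 104.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.
\end{description}}
\end{document}
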